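\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\Pr}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{A Subexponential Classical Algorithm and a Nearly Matching Lower Bound for Sparse, Well-Conditioned Linear Systems Without a Sign Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\o nlund and Larsen showed that sampling from the solution of a sparse and well-conditioned $N\times N$ linear system can take $N^{\Omega(1)}$ classical queries, whereas $\poly(\ln N)$ quantum queries suffice. Their hard matrices are indefinite. Many systems in machine learning, such as those defining Katz centrality, are instead positive definite with non-positive off-diagonal entries, and so have no sign problem. How large can the quantum speedup be for these?

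We show that when the sparsity, the condition number and the inverse precision are polylogarithmic in $N$, the worst-case classical query complexity of such systems is $\exp((\ln N)^{1/2+o(1)})$. The upper bound is a quantum-inspired classical algorithm that needs neither low rank nor diagonal dominance. The lower bound holds for $5$-sparse matrices at constant precision. The same methods apply to adiabatic quantum computation without a sign problem. For a Lipschitz path of sparse stoquastic Hamiltonians on $n$ qubits, with inverse polynomial gap and sampling and query access to the initial ground state, we sample the final ground state classically in time $2^{O(\sqrt n\ln^2 n)}$. We also prove that $2^{\Omega(\sqrt{n/\ln n})}$ queries can be necessary, improving the $2^{n^{1/5-o(1)}}$ bound of Gily\'en, Hastings and Vazirani.
\end{abstract}

\section{Introduction}
The algorithm of Harrow, Hassidim and Lloyd~\cite{HHL} samples from the solution of a sparse and well-conditioned $N\times N$ system $Mx=y$ in $\poly(\ln N)$ time. After Tang~\cite{tang} introduced \emph{quantum-inspired classical} (QIC) algorithms, many similar speedups were found to be only polynomial. Gr\o nlund and Larsen~\cite{GL} proved that this one survives: QIC algorithms need $N^{1-1/k}$ queries, for any constant $k$ and a sufficiently small constant precision.

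Which feature of a matrix causes this gap? One of the two constructions in~\cite{GL} encodes a quantum circuit and has entries of both signs. The other is $\lambda I-A$, where $A$ is the adjacency matrix of the welded trees of Childs et al.~\cite{welded}. This is nearly a standard object of network analysis. For $\lambda>\|A\|$, the solution of $(\lambda I-A)x=e_1$ is $\sum_t\lambda^{-t-1}A^te_1$, the personalized Katz centrality vector~\cite{katz}, and no cancellation occurs in the sum. However, Gr\o nlund and Larsen take $\lambda\approx\sqrt8$ while $\|A\|\approx3$, and they explain why their reduction fails for $\lambda\ge3$. Their matrix is therefore indefinite. This leaves open whether a better graph gives the same gap for $\lambda>\|A\|$, or whether every system of that kind can be dequantized.

\paragraph{Our Contribution.}
We show that the truth lies strictly between these possibilities. Every sparse and well-conditioned system without a sign problem can be solved classically, to inverse polylogarithmic precision, in time $\exp((\ln N)^{1/2+o(1)})$, and the exponent $1/2$ is optimal. We obtain the same exponent for gapped adiabatic computation with sparse stoquastic Hamiltonians.

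\subsection{Linear Systems Without a Sign Problem}
We use the model of~\cite{tang,GL}. We write $\|\cdot\|$ for the $\ell_2$ norm and the spectral norm, and $|B|$ for the entrywise absolute value of $B$. A matrix is $s$-sparse if each row and column has at most $s$ non-zeros. Throughout, $N\ge3$, and running times count queries, arithmetic operations on reals and evaluations of elementary functions.

\begin{definition}[Input Access]
With $SQ(y)$ access to a vector $y$, we may read entries, read $\|y\|$, and draw an index $i$ with probability $y_i^2/\|y\|^2$. With $SQ(M)$ access to a symmetric matrix, we have such access to every row and to the vector of row norms. With \emph{sparse access}, we may ask for the position and value of the $j$'th non-zero of any row.
\end{definition}

An algorithm \emph{samples from $x$ with precision $\eps$} if, for some $\tilde x$ with $\|\tilde x-x\|\le\eps\|x\|$, it outputs each $i$ with probability $\tilde x_i^2/\|\tilde x\|^2$.

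\begin{problem}[Linear Systems]\label{prob:ls}
Let $M\in\R^{N\times N}$ be symmetric and $s$-sparse with all eigenvalues in $[1/\kappa,1]$, let $y\ne0$ and let $0<\eps\le1/2$. Given $s,\kappa,\eps$, $SQ(M)$ and $SQ(y)$, sample from $M^{-1}y$ with precision $\eps$.
\end{problem}

\begin{definition}[No Sign Problem]
A symmetric matrix $M$ has \emph{no sign problem} if replacing each off-diagonal entry $M_{i,j}$ by $-|M_{i,j}|$ gives a positive semidefinite matrix.
\end{definition}

The main examples are the positive definite matrices with non-positive off-diagonal entries, known as Stieltjes matrices. The class also contains the diagonally dominant matrices and the precision matrices of walk-summable Gaussian graphical models~\cite{walksum}. The signs in $y$ are unrestricted.

\paragraph{Quantum Benchmark.}
With coherent sparse access to $M$ and preparation of the state of $y$, the algorithm of Costa et al.~\cite{costa} makes $O(s\kappa\ln(1/\eps))$ queries.

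\paragraph{QIC Benchmark.}
Low-rank QIC algorithms have a cost polynomial in $\|M\|_F\|M^{-1}\|$, which is at least $\sqrt N$ for a matrix of full rank; see~\cite{quartic} for recent tight bounds in that regime. Methods based on polynomial approximation~\cite{GLG,MS} cost $s^{O(\sqrt\kappa\ln(1/\eps))}$ on positive definite matrices. This is $N^{\Omega(1)}$ once $\kappa\ge\ln^2N$. Random walks give fast local algorithms for diagonally dominant matrices~\cite{AKP}. A Stieltjes matrix becomes diagonally dominant after a suitable rescaling of its rows and columns, and such a scaling can be found in time nearly linear in the input size~\cite{AJSS}. We know of no earlier $N^{o(1)}$ bound covering all polylogarithmic $\kappa$.

\paragraph{Our Results.}
Our main result is the following algorithm.

\begin{theorem}\label{thm:upper}
If $M$ has no sign problem, then Problem~\ref{prob:ls} can be solved by a QIC algorithm in time
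\[
\exp\Big(O\big(\sqrt{\ln N}\cdot\ln^2(s\kappa\eps^{-1}\ln N)\big)\Big).
\]
The same holds with sparse access in place of $SQ(M)$.
\end{theorem}

For $s,\kappa,1/\eps\le\poly(\ln N)$, the bound is $\exp(O(\sqrt{\ln N}(\ln\ln N)^2))=N^{o(1)}$. Only the power of $\ln\ln N$ can be improved.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $N$. Suppose a QIC algorithm samples from $M^{-1}e_1$ with precision $1/4$ for every $5$-sparse $N\times N$ Stieltjes matrix $M$ with eigenvalues in $[c/(\ln N\ln\ln N),1]$. Then it makes at least $\exp(c\sqrt{\ln N/\ln\ln N})$ queries in the worst case, even if it also has sparse access to $M$.
\end{theorem}

The quantum benchmark for these systems is $O(\ln N\ln\ln N)$ queries. Thus a superpolynomial speedup remains, even for Katz centrality on weighted graphs of bounded degree.

Both results extend to adiabatic computation. A real symmetric Hamiltonian is \emph{stoquastic} if its off-diagonal entries are non-positive.

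\begin{theorem}\label{thm:adiabatic}
Let $H(\tau)$, $\tau\in[0,1]$, be $s$-sparse stoquastic Hamiltonians on $n$ qubits, given by sparse access. Assume that $0\preceq H(\tau)\preceq I$, that $\|H(\tau)-H(\tau')\|\le|\tau-\tau'|$, and that the two lowest eigenvalues of $H(\tau)$ always differ by at least a given $\Delta>0$. Assume also $SQ$ access to the ground state of $H(0)$.
\begin{enumerate}
\item For $0<\eps\le1/2$, a classical algorithm samples from the ground state of $H(1)$ with precision $\eps$ in time $\exp(O(\sqrt n\ln^2(sn/(\Delta\eps))))$.
\item For $s=5$, $\eps=1/4$, some $\Delta=\Omega(1/(n\ln n))$ and initial ground state $e_1$, every classical algorithm for this task needs $\exp(\Omega(\sqrt{n/\ln n}))$ queries in the worst case.
\end{enumerate}
\end{theorem}

After normalization, the first part covers transverse-field quantum annealing with any efficiently computable, polynomially bounded cost function, provided the gap is inverse polynomial.

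\paragraph{Previous Work on Computation Without a Sign Problem.}
Efficient classical methods are known for stoquastic Hamiltonians that are frustration-free~\cite{BT}, or that come with a pointwise approximation of the ground state~\cite{bravyi}. We are not aware of an earlier $2^{o(n)}$ simulation of general gapped stoquastic adiabatic computation. Hastings~\cite{hastings} proved a superpolynomial oracle lower bound for this task. Gily\'en, Hastings and Vazirani~\cite{GHV} raised it to $\exp(n^{1/5-o(1)})$, on graphs of degree $\poly(n)$.

Our lower bound uses their idea of hiding a graph under recursively decorated trees. The new ingredients are random decorations whose levels all have the same depth, and an induction that bounds success probability per expected query.

Our algorithm ends with a path sampling step that follows Stahlke~\cite{stahlke}, who built on work of Van den Nest~\cite{vdn}. Stahlke showed that $\|\,|B|\,\|$ governs the cost of simulating $B$ by a forward and a backward Markov chain, \emph{provided} one can sample from the optimal chains. These are defined by singular vectors of $|B|$, which we do not know. Our main technical result constructs nearly optimal chains from local queries.

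\section{Dequantization}\label{sec:deq}
Let $A$ be symmetric and non-negative. If $A$ has a positive eigenvector $\psi$, then the rows of the matrix $A(u,v)\psi(v)/\psi(u)$ sum to $\|A\|$. We will not compute $\psi$, or any other global scaling. We only need the following relaxation, a form of the Schur test that also appears in~\cite{stahlke,luman}.

\begin{definition}[Splitting]
A \emph{splitting} of $A$ is a non-negative matrix $p$ with the same support as $A$, such that $p(u,v)p(v,u)\ge A(u,v)^2$ for all $u,v$. The \emph{load} of $u$ is $d_p(u)=\sum_vp(u,v)$.
\end{definition}

Our upper bounds follow from two results.

\begin{theorem}\label{thm:split}
Let $A$ be a symmetric, non-negative, $s$-sparse $N\times N$ matrix with $\|A\|\le1$, given by sparse access, and let $0<\gamma\le1/2$. There is an algorithm that draws a random seed and then returns any requested row of a matrix $p$, determined by $A$ and the seed, in time $\exp(O(\sqrt{\ln N}\ln^2(s\gamma^{-1}\ln N)))$. With probability at least $1-\gamma$, the matrix $p$ is a splitting of $A$ in which every load is at most $1+\gamma$.
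\end{theorem}

\begin{lemma}\label{lem:sample}
Let $B_1,\dots,B_T$ be symmetric and $s$-sparse. Let $p_t$ be a splitting of $|B_t|$ with loads at most $D_t$, where $D_t\ge1$, and put $W=\prod_tD_t$. Let $\|y\|=1$, let $(c_0,\dots,c_T)$ be a probability vector, and put $z=\sum_tc_tB_t\cdots B_1y$. For every $m\ge1$, there is a trial that outputs each index $v$ with probability $\tilde z(v)^2/W^2$ and otherwise fails, where $\|\tilde z-z\|\le W/\sqrt m$. It uses $\poly(s,m,T)$ operations, calls to $SQ(y)$ and requests for rows of the $B_t$ and $p_t$.
\end{lemma}

We prove Theorem~\ref{thm:split} in Section~\ref{sec:split} and Lemma~\ref{lem:sample} in Section~\ref{sec:aux}. First we show how they are used.

\subsection{Reduction to Splittings}
The next observation lets us ignore unlikely failures.

\begin{observation}\label{obs:prec}
Suppose the output distribution $\mu$ of an algorithm is within total variation distance $\eps^2/8$ of a mixture $\mu'$ of distributions $\tilde z(v)^2/\|\tilde z\|^2$, each with $\big\|\tilde z/\|\tilde z\|-x/\|x\|\big\|\le\eps/2$. Then the algorithm samples from $x$ with precision $\eps$.
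\end{observation}
\begin{proof}
Assume $\|x\|=1$. The map $\mu\mapsto\|\sqrt\mu-|x|\|^2$ is convex, so $\|\sqrt{\mu'}-|x|\|\le\eps/2$. Also $\|\sqrt\mu-\sqrt{\mu'}\|^2\le\|\mu-\mu'\|_1\le\eps^2/4$. Let $\tilde x$ be $\sqrt\mu$ with the signs of $x$.
\end{proof}

\paragraph{Linear Systems.}
We now prove Theorem~\ref{thm:upper}. Scale $y$ to unit norm. Let $M'$ be $M$ with all off-diagonal entries of magnitude below $\zeta=\eps/(100s\kappa)$ set to zero. Rows of $M$ have norm at most $1$. Hence $O(\zeta^{-2}\ln(s/\delta))$ calls to $SQ(M)$ recover a row of $M'$ except with probability $\delta$. We take $\delta$ so small that all row requests in the run succeed except with probability $\eps^2/100$. Since $\|M-M'\|\le s\zeta$, the solutions $x=M^{-1}y$ and $x'=M'^{-1}y$ satisfy $\|x'-x\|\le(\eps/50)\|x\|$.

Put $B=I-M'$, so $\|B\|\le1-1/(2\kappa)$. As $M$ has no sign problem, the non-negative matrix $|I-M|$ has no eigenvalue above $1$. Therefore $\|\,|B|\,\|\le\|\,|I-M|\,\|\le1$. Let $T=\lceil2\kappa\ln(100/\eps)\rceil$ and
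\[
z=\frac1T\sum_{t=0}^{T-1}B^ty .
\]
Then $\|Tz-x'\|\le(\eps/100)\|x'\|$. Since $\|x\|\ge1$, we have $\|z\|\ge1/(2T)$.

Apply Theorem~\ref{thm:split} to $|B|$ with $\gamma=\eps^2/(100T)$. Then apply Lemma~\ref{lem:sample}, where $W\le e$, with $m=O(T^2/\eps^2)$ large enough that $\|\tilde z-z\|\le(\eps/100)\|z\|$. We run $O(T^2\ln(1/\eps))$ trials and output the result of the first successful one. All trials fail with probability at most $\eps^2/100$. Observation~\ref{obs:prec} completes the proof of Theorem~\ref{thm:upper}.

\paragraph{Adiabatic Computation.}
We next prove the first part of Theorem~\ref{thm:adiabatic}. Let $T=\lceil C/(\eps\Delta^4)\rceil$ for a large constant $C$, and put $A_t=I-H(t/T)/2$. This matrix is entrywise non-negative and has spectrum in $[1/2,1]$. Let $\lambda_t$ be its top eigenvalue and $\psi_t\ge0$ the corresponding unit eigenvector. We will find numbers $\mu_t\in[\lambda_t,(1+1/T)\lambda_t]$, and we set $B_t=A_t/\mu_t$ and $z_t=B_t\cdots B_1\psi_0$.

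By the Davis--Kahan theorem, the angle between $\psi_{t-1}$ and $\psi_t$ is $O(1/(T\Delta))$. Multiplying a vector by $A_t$ multiplies the tangent of its angle to $\psi_t$ by at most $1-\Delta/2$. By induction, both $z_{t-1}$ and $z_t$ make an angle $O(1/(T\Delta^2))$ with $\psi_t$. For large $C$, this angle is at most $\eps/100$, and its square is at most $1/(10T)$. Thus
\begin{equation}\label{eq:ratio}
\Big(1-\frac1{10T}\Big)\lambda_t\le\frac{\|A_tz_{t-1}\|}{\|z_{t-1}\|}\le\lambda_t,
\end{equation}
and it follows that $1/4\le\|z_t\|\le1$ for all $t$.

We find the $\mu_t$ in order. Suppose $\mu_1,\dots,\mu_{t-1}$ are known. Theorem~\ref{thm:split} with $\gamma=\eps^2/(100T)$ gives splittings of $B_1,\dots,B_{t-1}$. The matrix $A_t$ is a splitting of itself with loads at most $s+1$. So Lemma~\ref{lem:sample} applies to both $z_{t-1}$ and $A_tz_{t-1}$, with $W\le e(s+1)$. A trial succeeds with probability $\|\tilde z\|^2/W^2$. With $m$ and the number of trials both $\poly(s,T)$, we can thus estimate the ratio in~\eqref{eq:ratio} within a factor $1\pm1/(10T)$, except with probability $\gamma$. Multiplying the estimate by $1+1/(2T)$ gives a valid $\mu_t$. Finally, we sample from $z_T$ using Lemma~\ref{lem:sample} and Observation~\ref{obs:prec} as before.

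\paragraph{Motivating the Construction.}
Here is the idea behind Theorem~\ref{thm:split}. Suppose the current splitting has some loads above $1$. Run the random walk it defines, add up the logarithms of the loads along the way, and let $U(v)$ be the expected peak of this sum from $v$. Simulation gives good estimates of $U$. Now fix a threshold $b$. Where $U=O(b)$, rescaling the splitting by $\sqrt{b+U}$ removes an $\Omega(1/b)$ fraction of the excess load. Where $U\ge b$, the walk gains a factor $e^b$ in weight. Since $\|A\|\le1$, this can happen only on about an $e^{-2b}$ fraction of the graph.

So we cut the graph into parts according to the size of $U$, and recurse on each part. A vertex can land in a part with large $U$ only $O(\ln N/b)$ times. After $\Theta(b)$ steps of the other kind, its excess has dropped by a constant factor. Each step multiplies the query cost by a polynomial, so we choose $b\approx\sqrt{\ln N}$. A similar balance gives the short cooling schedules of~\cite{SVV}.

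The difficulty is that joining the parts again creates new load, possibly far more than a step removes. This is why we rescale by a square root. Its concavity leaves slack at every vertex, and the slack pays for the joining.

\section{Computing a Splitting Locally}\label{sec:split}
In this section we prove Theorem~\ref{thm:split}. We may assume $\|A\|\le1-\gamma$. Indeed, a splitting of $(1-\gamma)A$ with loads at most $1+\gamma$ rescales to a splitting of $A$ with loads at most $1+4\gamma$, and we can replace $\gamma$ by $\gamma/4$.

Write $\Lambda=\ln(s\gamma^{-1}\ln N)$. If $\Lambda\ge(\ln N)^{1/4}$, then we can afford $\poly(N)$ time. In that case we compute $F=(I-A)^{-1}\one$ and return $A(u,v)F(v)/F(u)$. So assume $\Lambda<(\ln N)^{1/4}$. For a large absolute constant $C$, put
\[
\eta=\frac{\gamma}{Cs},\qquad \nu=\ln(N/\eta),\qquad b=\big\lceil C\sqrt\nu+2\ln(1/\gamma)\big\rceil,\qquad T=\Big\lceil\frac{b^2+\nu}{\gamma}\Big\rceil .
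\]
Then $b=O(\sqrt{\ln N})$. The algorithm works in phases.

\begin{lemma}\label{lem:phase}
There are constants $c,c'>0$, independent of $C$, with the following property. Suppose we have access to the rows of a splitting of $A$ with loads at most $1+g$, where $0\le g\le s$. Then we can provide access to a matrix that, with probability at least $1-\eta^2$ over a new seed, is a splitting of $A$ with loads at most $1+(1-c)g+c's\eta$. Computing a new row takes $e^{O(b\Lambda)}$ operations and requests for old rows.
\end{lemma}

Theorem~\ref{thm:split} follows. We start with $p=A$ and $g=s$. After $O(\ln(s/\gamma))$ phases, all loads are at most $1+\gamma$, except with probability $\gamma$. A row then costs $e^{O(b\Lambda^2)}$. It remains to prove Lemma~\ref{lem:phase}.

\subsection{Rescaling, Cutting and Joining}\label{sec:cut}
In this subsection, $A$ is any sparse, symmetric, non-negative matrix on a countable set, and $p$ is a splitting of it. For a positive function $f$, define the \emph{rescaled} splitting $p^f$ and the \emph{slack} $G$ by
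\[
p^f(u,v)=p(u,v)\sqrt{\frac{f(v)}{f(u)}},\qquad G(u)=\frac12\sum_vp(u,v)\bigg(1-\sqrt{\frac{f(v)}{f(u)}}\bigg)^2 .
\]
The identity $z=\frac12(1+z^2)-\frac12(1-z)^2$ gives
\begin{equation}\label{eq:hardy}
d_{p^f}(u)=\frac12\Big(d_p(u)+\frac{(pf)(u)}{f(u)}\Big)-G(u).
\end{equation}
This is the usual way to derive a Hardy inequality from a superharmonic function, see e.g.~\cite{KPP}.

For $j\in\Z$, let the $j$'th \emph{part} of $f$ be
\[
X^j=\big\{u:\ \big|\tfrac13\ln f(u)-j\pi/2\big|<\pi/2\big\}.
\]
Every vertex lies in one or two parts, and $f$ varies by a factor at most $e^{3\pi}<e^{10}$ on each part. Let $\theta_j(u)=\cos(\frac13\ln f(u)-j\pi/2)$ on $X^j$, and $\theta_j(u)=0$ elsewhere. Then $\theta(u)=(\theta_j(u))_j$ is a unit vector. As a function of $\frac13\ln f(u)$, it traces a curve of unit speed. The next lemma is an analogue, for splittings, of the IMS localization formula~\cite{IMS}.

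\begin{lemma}\label{lem:join}
For each $j$, let $q_j$ be a splitting of the restriction of $A$ to $X^j$, extended by zeros. Then the \emph{join}
\[
q(u,v)=\sum_j\theta_j(u)^2q_j(u,v)+\big(1-\langle\theta(u),\theta(v)\rangle\big)p^f(u,v)
\]
is a splitting of $A$, and $d_q(u)\le\max_{j:\,u\in X^j}d_{q_j}(u)+G(u)/2$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz,
\[
\sqrt{q(u,v)q(v,u)}\ge\sum_j\theta_j(u)\theta_j(v)A(u,v)+\big(1-\langle\theta(u),\theta(v)\rangle\big)A(u,v)=A(u,v).
\]
Put $z=\sqrt{f(v)/f(u)}$. Then $1-\langle\theta(u),\theta(v)\rangle=\frac12\|\theta(u)-\theta(v)\|^2\le\frac29\ln^2z$. Moreover $z\ln^2z\le(1-z)^2$ for all $z>0$. So the last term of $q$ adds at most $\frac49G(u)$ to the load of $u$. The other terms contribute a convex combination of the loads $d_{q_j}(u)$.
\end{proof}

\subsection{Passing to a Chart}\label{sec:chart}
Let $p$ be the input splitting of Lemma~\ref{lem:phase}. Our progress argument needs a splitting of the form $A(u,v)F(v)/F(u)$, where $\ln F$ varies by $O(\nu)$. A join need not have this form. We therefore begin each phase by lifting $A$ to a larger graph.

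Let $\omega(u,v)$ be $(2\eta)^{-1}\ln(p(u,v)/p(v,u))$, rounded towards zero. It is an antisymmetric integer function on the support of $A$. The splitting $\hat p(u,v)=A(u,v)e^{\eta\omega(u,v)}$ satisfies $\hat p\le e^\eta p$, so its loads are at most $D=e^\eta(1+g)$. Define a symmetric matrix $\tilde A$ on $[N]\times\Z$ by
\[
\tilde A\big((u,a),(v,a+\omega(u,v))\big)=A(u,v),
\]
with all other entries zero. For a vector $\varphi$, put $\bar\varphi(u)=\|\varphi(u,\cdot)\|$. Cauchy--Schwarz gives $|\langle\varphi,\tilde A\varphi\rangle|\le\langle\bar\varphi,A\bar\varphi\rangle$, and hence $\|\tilde A\|\le1-\gamma$. Lifting $\hat p$ in the same way gives the splitting $\tilde p(\xi,\xi')=\tilde A(\xi,\xi')e^{\eta(a'-a)}$, where $\xi=(u,a)$ and $\xi'=(v,a')$.

\begin{definition}[Chart]
A \emph{chart} is a finite non-empty set $X\subset[N]\times\Z$ with a positive function $F$ on $X$. Its splitting is $\tilde A(\xi,\xi')F(\xi')/F(\xi)$ for $\xi,\xi'\in X$. Its \emph{volume} is $\Phi=\|F\|^2/\min_XF^2\ge1$.
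\end{definition}

Put $a_0=\lceil10\nu/\eta\rceil$ and $\alpha=3\pi/(2\eta a_0)$. Then $\alpha\le1/(2\nu)$ and $1/\alpha=O(\nu)$. We would like to cut the lift according to the value of $e^{-\alpha\eta a}$. To keep the loads from growing, we first correct this function by a bounded factor $h$.

Consider the walk from $u\in[N]$ with transition probabilities $\hat p/D$, which dies with the remaining probability. If it is alive after $t$ steps, let $Y_t$ be the product of $e^{-\eta\omega}$ over these steps. Otherwise let $Y_t=0$. Then $Y_0=1$ and
\[
\E Y_t=D^{-t}(A^t\one)(u)\le\sqrt N(1-\gamma)^t .
\]
Define $h_t(u)=\E\max_{0\le i\le t}Y_i^\alpha\ge1$. By Jensen's inequality, the maximum has second moment at most $(\sqrt N/\gamma)^{2\alpha}\le e$. Conditioning on the first step gives
\[
h_T(u)\ge\sum_v\frac{\hat p(u,v)}{D}e^{-\alpha\eta\omega(u,v)}h_{T-1}(v),
\]
and we also have $h_T-h_{T-1}\le\E\max\{Y_T^\alpha-1,0\}\le\E Y_T\le\eta$.

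The algorithm uses a function $h$ with values in $[1,e]$ and $|h-h_T|\le\eta$ everywhere. We describe its computation in Section~\ref{sec:finish}. Put $f_\star(u,a)=h(u)e^{-\alpha\eta a}$. The inequalities above give $\tilde pf_\star\le D(1+\eta)(1+2\eta)f_\star$. Let $G_\star$ be the slack of $f_\star$. By~\eqref{eq:hardy}, the rescaled splitting has load at most
\begin{equation}\label{eq:start}
1+g+O(s\eta)-G_\star(\xi)
\end{equation}
at every $\xi$.

The shift $a\mapsto a+a_0$ changes $\frac13\ln f_\star$ by exactly $\pi/2$. So all parts of $f_\star$ are translates of a single part $X_0$, and the translations preserve the rescaled splitting and $G_\star$. On $X_0$, the rescaled splitting is that of the chart with $F_0(u,a)=e^{\eta a}\sqrt{f_\star(u,a)}$. We have $|X_0|\le2a_0N$, and $\eta a$ varies by at most $11/\alpha$ on $X_0$. Thus the volume of this chart satisfies
\begin{equation}\label{eq:vol0}
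\ln\Phi_0=O(\nu)\le b^2/4 .
\end{equation}

\subsection{Reducing the Load or the Volume}
Consider a chart $(X,F)$ with volume $\Phi\le e^{b^2}$. In this subsection, $p$ denotes its splitting, $d$ its loads, and $r=d-1$ the \emph{excess}, which may be negative.

Let $\xi_0=\xi,\xi_1,\dots$ be the walk with transition probabilities $P(\xi,\xi')=p(\xi,\xi')/d(\xi)$. Put
\[
S_t=\sum_{i<t}\ln d(\xi_i),\qquad U_t(\xi)=\E\max_{0\le i\le t}S_i .
\]
A vertex of load zero has no neighbors in $X$, and there we put $U_t=0$. With $\tilde A_X$ the restriction of $\tilde A$ to $X$, we have
\begin{equation}\label{eq:fk}
\E e^{S_t}=(p^t\one)(\xi)=\frac{(\tilde A_X^tF)(\xi)}{F(\xi)}\le(1-\gamma)^t\sqrt\Phi .
\end{equation}
The algorithm uses a function $U\ge0$ with $|U-U_T|\le\eta$ everywhere. Put $f=b+U$, and let $G$ be its slack. The \emph{children} of $(X,F)$ are the charts $(X',F\sqrt f)$, where $X'$ is a non-empty part of $f$. The splitting of a child is the restriction of $p^f$ to $X'$. We call a child \emph{high} if $f\ge3b$ on all of $X'$, and \emph{low} otherwise. On a low child, $f\le3e^{10}b$.

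\begin{claim}\label{cl:load}
If all loads in $(X,F)$ are at most $3s$, then the excess $r'$ in any child satisfies
\[
r'(\xi)\le\Big(1-\frac1{2f(\xi)}\Big)r(\xi)-G(\xi)+\frac{5s\eta}{b}.
\]
\end{claim}
\begin{proof}
This is clear if $d(\xi)=0$. Otherwise, conditioning on the first step gives $U_T\ge\ln d+PU_{T-1}$ at $\xi$. By~\eqref{eq:fk} and the choice of $T$,
\[
U_T-U_{T-1}\le\E\max\{S_T,0\}\le\E e^{S_T}\le\eta .
\]
Hence $Pf\le f-\ln d+3\eta$. Using $d\ln d\ge d-1$, we obtain
\[
\frac{pf}{f}\le d-\frac{d\ln d}{f}+\frac{3\eta d}{f}\le d-\frac rf+\frac{9s\eta}{b}.
\]
Insert this in~\eqref{eq:hardy}. Restricting to $X'$ can only decrease loads.
\end{proof}

\begin{claim}\label{cl:vol}
Every child has volume at most $e^{10}\Phi$. A high child has volume at most $e^{10-b}\Phi$.
\end{claim}
\begin{proof}
Since $f$ varies by at most a factor $e^{10}$ on $X'$, the volume of the child is at most $e^{10}\Phi\sum_{\xi\in X'}F(\xi)^2/\|F\|^2$. This gives the first statement. By Jensen's inequality and~\eqref{eq:fk},
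\[
F(\xi)e^{U_T(\xi)}\le\sum_{t\ge0}(\tilde A_X^tF)(\xi).
\]
The vector on the right has norm at most $\|F\|/\gamma$. On a high child we have $U_T\ge b$. Therefore
\[
\sum_{\xi\in X'}F(\xi)^2\le\gamma^{-2}e^{-2b}\|F\|^2\le e^{-b}\|F\|^2 .\qedhere
\]
\end{proof}

\subsection{Completing a Phase}\label{sec:finish}
Starting from $(X_0,F_0)$, take children for $b$ generations. By~\eqref{eq:vol0} and Claim~\ref{cl:vol}, every chart has $\ln\Phi\le b^2/4+10b\le b^2/2$. By~\eqref{eq:start} and Claim~\ref{cl:load}, every excess is at most $g+O(s\eta)$. So by induction, the hypotheses of both claims hold throughout.

Give each chart of the last generation its own splitting. Working backwards, use Lemma~\ref{lem:join} to join the splittings obtained on the children of each chart. This produces a splitting on $X_0$. Copy it to all translates of $X_0$, and join once more with respect to $f_\star$. The result is a splitting $q$ of $\tilde A$ that is invariant under $a\mapsto a+a_0$. The output of the phase is
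\[
p_{\mathrm{new}}(u,v)=\frac1{a_0}\sum_{a=1}^{a_0}q\big((u,a),(v,a+\omega(u,v))\big).
\]
By periodicity, $p_{\mathrm{new}}(v,u)$ is the average of $q$ over the reversals of the same pairs. Cauchy--Schwarz then shows that $p_{\mathrm{new}}$ is a splitting of $A$. Its loads are averages of loads of $q$.

\paragraph{Bounding the Loads.}
Apply Lemma~\ref{lem:join} at every join, and translate into $X_0$. This shows that any excess of $q$ is at most
\begin{equation}\label{eq:total}
r_b+\frac12\Big(G_\star+\sum_{k=0}^{b-1}G_k\Big)
\end{equation}
for some vertex $\xi$ and some chain of charts $X_0\supseteq X_1\supseteq\dots\supseteq X_b\ni\xi$, each a child of the previous one. Here $r_k$, $G_k$ and $f_k$ denote the values at $\xi$ of the functions belonging to the $k$'th chart.

Put $\beta_k=1/(2f_k)\le1/(2b)$. The product of the factors $1-\beta_k$ over any subset of the $b$ steps is at least $1/2$. Thus at least half of every slack term survives to the end. Unrolling Claim~\ref{cl:load} from~\eqref{eq:start} gives
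\[
r_b\le g\prod_{k=0}^{b-1}(1-\beta_k)-\frac12\Big(G_\star+\sum_{k=0}^{b-1}G_k\Big)+O(s\eta).
\]
The slack terms cancel in~\eqref{eq:total}. Volumes are at least $1$, so Claim~\ref{cl:vol} allows at most $(b^2/4+10b)/b\le b/2$ high children in the chain. At each of the other steps, $\beta_k\ge1/(6e^{10}b)$. The product is therefore at most $\exp(-e^{-10}/12)$, which we take as $1-c$. This proves the load bound in Lemma~\ref{lem:phase}.

\paragraph{Local Evaluation.}
The values $h_T(u)$ and $U_T(\xi)$ are expectations over walks of length $T$. The second moments of the corresponding random variables are at most $e$ and $T^2\ln^2(3s)$. We estimate them by medians of means, and clip $h$ to $[1,e]$.

The seed holds one block of random numbers for $h$ and one block for each generation. All vertices and charts of a generation use the same block. Hence all estimates are fixed functions of the seed, and repeated evaluations agree. The charts of a generation depend only on earlier blocks, and there are at most $2^b|X_0|$ pairs consisting of such a chart and a vertex in it. By a union bound, $\poly(b,T,1/\eta)=e^{O(\Lambda)}$ walks per estimate make all estimates $\eta$-accurate, except with probability $\eta^2$. If a bad seed makes some operation undefined, we return an arbitrary row.

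A chart is specified by its sequence of part indices. To compute a row of its splitting, we need one row in the parent and the parent's $f$ at no more than $s+1$ vertices. These values also determine which neighbors belong to the chart. This takes $e^{O(\Lambda)}$ rows of the parent. Likewise, a row in $X_0$ takes $e^{O(\Lambda)}$ rows of the input splitting. Finally, a row of $p_{\mathrm{new}}$ involves $a_0$ lifted vertices, each lying in $O(2^b)$ charts. The total cost is $e^{O(b\Lambda)}$. This completes the proofs of Lemma~\ref{lem:phase} and Theorem~\ref{thm:split}.

\section{Separation}\label{sec:lower}
We now prove Theorem~\ref{thm:lower} and the second part of Theorem~\ref{thm:adiabatic}. For a large integer $K$, put
\[
\delta=10^4K,\qquad L_0=(\lceil\log_2K\rceil+1)\delta,\qquad \ell=20L_0=O(K\ln K).
\]

We first define some random trees. Every node of the infinite rooted ternary tree independently picks a uniformly random \emph{special} child and a \emph{label} in $\{0,\dots,K\}$. Each label below $K$ has probability $1/(144K)$. Give the root \emph{level} $k\le K$. A special child gets the minimum of its parent's level and its parent's label. The other children inherit their parent's level.

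We say that the root \emph{starts} a level, as does every node whose level is below that of its parent. If a node is $\ell$ steps below the node that started its level, we make it a leaf by deleting its descendants. The resulting tree $\cD_k$ has depth at most $(k+1)\ell$. The tree $\cT_k$ is defined in the same way, except that nodes of level $k$ are never made leaves.

A \emph{strategy} is a randomized adaptive procedure that may query the root, or a child of a node it has already queried. It learns only whether the queried node is a leaf.

\begin{lemma}\label{lem:tree}
A strategy that makes at most $Q$ queries to independent copies of $\cT_K$ queries a node of level $K$ and depth $\ell$ with probability at most $2^{-K}Q$.
\end{lemma}

We use this lemma now and prove it in Section~\ref{sec:tree}.

\subsection{Reduction from Tree Exploration}
The \emph{core} of our graph has layers $0,\dots,4\ell$, each with $m=2^{3K}$ vertices. We put a uniformly random perfect matching inside each layer and between each two consecutive layers. The vertices of layer $0$ are also the leaves of a perfect binary tree of depth $3K$. Each core vertex draws a label $j$ as above and is joined to the root of its own independent copy of $\cD_j$, called its \emph{decoration}.

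Define $\psi=1$ on the core, $\psi=2^{i/2}$ at height $i$ in the binary tree, and $\psi=2^{-i}$ on decoration nodes at distance $i$ from the core. Give the root of the binary tree the index $1$. Let $M_{u,v}=-1$ on edges, and let
\[
M_{v,v}=\one_{\{v=1\}}+\sum_{u\sim v}\psi(u)/\psi(v).
\]
Then $M\psi=\psi(1)e_1$. Core vertices in layers $1,\dots,4\ell-1$ have degree $4$ and diagonal entry $3+\frac12$. Non-leaf decoration nodes have degree $4$ and diagonal entry $2+\frac32$. So their rows look the same.

The number of vertices is at most a fixed $N_0=\exp(O(K^2\ln K))$. Given a large $N$, choose $K=\Theta(\sqrt{\ln N/\ln\ln N})$ with $N\ge2^{2K}N_0$. Place all vertices other than the root at distinct uniformly random indices in $\{2,\dots,N\}$. The remaining rows have only a diagonal entry. At $N_0$ further random indices, this entry is a common value in $[1,\sqrt{21}]$, and elsewhere it is $1$. Every row of the graph has squared norm in $[1,21]$, so we can choose the common value to make $\|M\|_F^2=N+20N_0$. The Frobenius norm then reveals nothing. The matrix $M$ is $5$-sparse, and $\|M\|\le8$.

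\paragraph{Bounding the Condition Number.}
Let the \emph{position} of a node of the binary tree be its depth, and that of a core vertex be $3K$ plus its layer. Let $R=3K+4\ell$ be the last position. Put $t(v)=4(R+1)^2-(R+1-i)^2$ at position $i$. On the decoration of $u$, put $t=t(u)+2i$ at distance $i$ from $u$. For the entrywise product $\psi t$, we have
\[
\frac{(M(\psi t))(v)}{\psi(v)}=\one_{\{v=1\}}t(v)+\sum_{u\sim v}\frac{\psi(u)}{\psi(v)}\big(t(v)-t(u)\big).
\]
We check that this is always at least $1$. In a decoration it is at least $4-3$. At position $0<i<R$, the ratios $\psi(u)/\psi(v)$ towards position $i-1$ sum to at least those towards $i+1$, which sum to at least $1$. The increments of $t$ are positive and drop by $2$ at each position, so these neighbors contribute at least $2$. At position $R$ the contribution is $3$, and at the root the total is $3(R+1)^2-\sqrt2(2R+1)\ge2$. A decoration subtracts only $1$ at its core vertex.

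Thus $M(\psi t)\ge\psi t/\max t$ entrywise on the graph. The off-diagonal entries are non-positive, so the Collatz--Wielandt inequality gives
\[
\lambda_{\min}(M)\ge1/\max t=\Omega(\ell^{-2})=\Omega\big(1/(\ln N\ln\ln N)\big).
\]
Hence $M/8$ is an admissible input for Theorem~\ref{thm:lower}. Its solution is proportional to $\psi$, extended by zeros.

\paragraph{Understanding the Solution.}
Each position contributes $m$ to $\|\psi\|^2$. Each decoration contributes at most $\sum_{i\ge1}3^{i-1}4^{-i}=1$. Thus $\|\psi\|^2\le10\ell m$. Call the core vertices in layers $2\ell+1,\dots,4\ell$ \emph{far}. They carry at least a fifth of $\|\psi\|^2$. A sample with precision $1/4$ is therefore far with probability at least
\[
\bigg(\frac{1/\sqrt5-1/4}{5/4}\bigg)^2>\frac1{50}.
\]

\paragraph{Simulating the Queries.}
Consider an algorithm making $Q\le2^K$ queries, where we count its output as a last query. We let each query concerning a row reveal the entire row. As in~\cite{welded}, the random indices force the algorithm to explore along edges. Guessing an unseen index, or sampling from the vector of row norms, finds a row other than a row of the identity with probability $O(N_0/N)$.

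Reveal the matchings as they are explored. The probability that some newly revealed matching edge ends at a previously seen vertex is $O(Q^2/m)$. Up to a total error of $O(2^{-K})$, we may thus assume that the algorithm explores from index $1$, and that each new matching edge leads to a uniformly random unseen vertex of the appropriate layer.

Call a vertex of layer $\ell+1$ an \emph{entry} if it is the first vertex of that layer on the path by which it was discovered. Consider the tree discovered below an entry, and regard core vertices as having level $K$. Down to depth $\ell$, its core vertices lie in layers $1,\dots,2\ell+1$. Each has two core children and one decoration child. The indices are random, so the decoration child plays the role of a uniformly random special child. Until a node of level $K$ and depth $\ell$ is queried below some entry, these trees therefore behave as independent copies of $\cT_K$, independent of the rest of the exploration.

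The algorithm must query such a node in order to query a far vertex. By Lemma~\ref{lem:tree}, it outputs a far vertex with probability at most $2^{-K}Q+O(2^{-K})$. Hence $Q=\Omega(2^K)$, which proves Theorem~\ref{thm:lower}.

\paragraph{Adiabatic Computation.}
Take $N=2^n$ and $H'(\tau)=\tau M-e_1e_1^{\mathsf T}$. This path is stoquastic and $5$-sparse. By interlacing, its second eigenvalue is at least $\tau\lambda_{\min}(M)$. Testing with $\psi$ shows that its lowest eigenvalue is at most $0$. Since $M_{1,1}=1+\sqrt2$, testing with $e_1$ shows that the lowest eigenvalue is at most $-1/2$ when $\tau\le1/5$. So the gap is always at least $\min\{1/2,\lambda_{\min}(M)/5\}=\Omega(1/(n\ln n))$.

The ground state is $e_1$ at $\tau=0$ and is proportional to $\psi$ at $\tau=1$. The path $H=(H'+I)/9$ satisfies the hypotheses of Theorem~\ref{thm:adiabatic}, and a query to it can be answered from one row of $M$. The lower bound above now gives the second part of that theorem.

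\subsection{Exploring the Random Trees}\label{sec:tree}
It remains to prove Lemma~\ref{lem:tree}. Let $a(k,L)$ be the least number such that every strategy on $\cT_k$ satisfies
\[
\Pr[\text{a node of level $k$ and depth $L$ is queried}]\le a(k,L)\,\E[\text{number of queries}].
\]
Clearly $a(k,L)\le1$. We will show that $a(k,\ell)\le2^{-k}$ for all $k\le K$. Lemma~\ref{lem:tree} follows by applying this to each copy, treating the other copies as internal randomness, and summing.

The idea is that, before reaching depth $\ell$ at level $j$ or above, a strategy learns nothing about the labels that are at least $j$. It then wastes most of its queries below nodes that have already left level $k$. The following claim, proved in Section~\ref{sec:aux}, makes this precise.

\begin{claim}\label{cl:key}
Let $0\le j<k\le K$ and $L\ge0$. Run a strategy on independent copies of $\cT_k$. Stop it as soon as it queries a node of depth $\ell$ and level at least $j$, and call this event an \emph{alarm}. Let $Q$ be the number of queries in the stopped run, and let $\mathcal E$ be the event that this run queries a node of level $k$ and depth $L+\delta$. Then
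\begin{align}
\Pr[\mathrm{alarm}]&\le6\,a(j,\ell)\,\E Q,\label{eq:alarm}\\
\Pr[\mathcal E]&\le\big(101\cdot10^{-5(k-j)}a(k,L)+2^{-\delta}\big)\E Q+\tfrac1{100}\Pr[\mathrm{alarm}].\label{eq:progress}
\end{align}
\end{claim}

We use induction on $k$. The case $k=0$ is trivial. Let $k\ge1$, and assume $a(j,\ell)\le2^{-j}$ for all $j<k$.

\paragraph{Short Distances.}
An unstopped run reaches depth $L+\delta$ at level $k$ only if $\mathcal E$ or an alarm occurs. Taking $j=k-h$ with $1\le h\le k$ gives
\[
a(k,L+\delta)\le101\cdot10^{-5h}a(k,L)+2^{-\delta}+6.06\cdot2^{h-k}.
\]
Put $h_i=\lceil k/2^i\rceil$. We claim that $a(k,i\delta)\le8\cdot2^{h_i-k}$. This is clear for $i=0$. For the step, use $h=h_{i+1}$ and $h_i\le2h$. The right-hand side above is then at most
\[
2^{h-k}\big(808\cdot(2\cdot10^{-5})^h+6.06\big)+2^{-\delta}\le8\cdot2^{h-k}.
\]
Taking $i=\lceil\log_2K\rceil$ yields $a(k,L_0-\delta)\le16\cdot2^{-k}$. Now apply Claim~\ref{cl:key} once more, with $j=k-1$ and $L=L_0-\delta$. Since $2^{-\delta}\le2^{-k}/100$, we obtain
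\begin{equation}\label{eq:epoch}
\Pr[\mathrm{alarm}]\le12\cdot2^{-k}\,\E Q,\qquad \Pr[\mathcal E]\le0.15\cdot2^{-k}\,\E Q .
\end{equation}

\paragraph{Long Distances.}
Take any strategy on $\cT_k$, let $Q$ be its total number of queries, and divide its run into epochs. At the start of an epoch, condition on the history and on the labels and special children of all queried nodes. This determines the levels of the \emph{frontier}, meaning the unqueried nodes that may be queried next. The subtrees below frontier nodes of level $k$ are independent copies of $\cT_k$. Everything else is independent of them and can be treated as internal randomness.

The epoch ends at the first alarm in these copies, with $j=k-1$. We call it \emph{bad} if it queries a node of level $k$ and depth $L_0$ in one of them. Let $Y$ be the total number of alarms. Summing~\eqref{eq:epoch} over the epochs gives $\E Y\le12\cdot2^{-k}\E Q$. It also shows that some epoch is bad with probability at most $0.15\cdot2^{-k}\E Q$.

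If no epoch is bad, then every queried node of level $k$ has depth less than $(Y+1)L_0$. Reaching depth $\ell=20L_0$ then requires $Y\ge20$. By Markov's inequality,
\[
a(k,\ell)\le(0.15+12/20)\,2^{-k}\le2^{-k}.
\]
This completes the induction and the proof of Lemma~\ref{lem:tree}.

\section{Auxiliary Results}\label{sec:aux}
We finish with the two deferred proofs. The first combines the forward and backward chains of~\cite{stahlke} with an exchangeability argument familiar from particle Monte Carlo methods~\cite{ADH}.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $P_t=p_t/D_t$, viewed as a walk that dies with the missing probability. For a path $\pi=(v_0,\dots,v_t)$, define
\begin{gather*}
w(\pi)=c_ty(v_0)\prod_{i=1}^tB_i(v_i,v_{i-1}),\\
\varphi(\pi)=c_ty(v_0)^2\prod_{i=1}^tP_i(v_{i-1},v_i),\qquad
\beta(\pi)=c_t\prod_{i=1}^tP_i(v_i,v_{i-1}).
\end{gather*}
Then $z(v)$ is the sum of $w(\pi)$ over the paths ending at $v$. The splitting property gives $w^2\le W^2\varphi\beta$. Also, $\beta>0$ whenever $\varphi>0$ or $w\ne0$. We can sample a path with probability $\varphi$ by walking forwards from a sample of $y$. For a given endpoint, we can sample a path with probability $\beta$ by walking backwards.

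The trial draws $\pi_1$ forwards, and fails if the walk dies. Let $v$ be the endpoint. It then draws $\pi_2,\dots,\pi_m$ independently backwards from $v$, and computes
\[
Z=\frac1m\sum_{i=1}^m\frac{w(\pi_i)}{\beta(\pi_i)},\qquad V=\frac1m\sum_{i=1}^m\frac{\varphi(\pi_i)}{\beta(\pi_i)},
\]
where dead walks contribute zero. By Cauchy--Schwarz, $Z^2\le W^2V$. The trial outputs $v$ with probability $Z^2/(W^2V)$, where $0/0=0$.

Let $\E_v$ denote expectation when all $m$ paths are drawn backwards from $v$. Since $Z$ and $V$ are symmetric in the paths, the probability of outputting $v$ is
\[
\E_v\Big[\frac{\varphi(\pi_1)}{\beta(\pi_1)}\cdot\frac{Z^2}{W^2V}\Big]=\E_v\Big[V\cdot\frac{Z^2}{W^2V}\Big]=\frac{\E_vZ^2}{W^2}.
\]
Let $\tilde z(v)=\pm\sqrt{\E_vZ^2}$, with the sign of $z(v)$. As $\E_vZ=z(v)$, we have
\[
(\tilde z(v)-z(v))^2\le\operatorname{Var}_v(Z)\le\frac{W^2}{m}\sum_{\pi\text{ ends at }v}\varphi(\pi).
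\]
Summing over $v$ gives $\|\tilde z-z\|^2\le W^2/m$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:key}]
A strategy cannot see alarms, so a stopped run is not itself a strategy. We first deal with this in general. Suppose each of several independent copies of $\cT_k$ has a set of alarm nodes, determined by its own labels and special children, and the run is stopped at the first query to one of them. We show that for every $\rho>0$,
\begin{equation}\label{eq:robust}
\Pr[\text{a node of level $k$ and depth $L$ is queried}]\le(1+1/\rho)\,a(k,L)\,\E Q+\rho\Pr[\mathrm{alarm}].
\end{equation}
Write $a=a(k,L)$. Fix a copy $z$, and let $Q_z$ be the number of queries to it in the stopped run. Define a strategy on $z$ that simulates all other copies and their alarms, ignores alarms in $z$, and makes at most $\rho/a$ queries to $z$. Its expected number of queries is at most $\E Q_z+(\rho/a)\Pr[\text{alarm in }z]$. If the stopped run succeeds in $z$, then either this strategy succeeds or $Q_z>\rho/a$. So success in $z$ has probability at most
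\[
a\E Q_z+\rho\Pr[\text{alarm in }z]+(a/\rho)\E Q_z .
\]
Summing over $z$ proves~\eqref{eq:robust}.

We return to the claim. Let $\cF$ record the strategy's randomness, the set of nodes of the infinite trees whose label is below $j$, and the labels and special children of those nodes. This information determines copies of $\cT_j$, in which the levels $j,\dots,k$ are merged into level $j$. In $\cT_k$, every leaf of level at least $j$ lies strictly below an alarm node. Hence the stopped run is the same on the copies of $\cT_k$ as on the copies of $\cT_j$, and it is determined by $\cF$. Apply~\eqref{eq:robust} to the copies of $\cT_j$ with $L=\ell$ and $\rho=1/2$. Here success is the same event as an alarm, and rearranging gives~\eqref{eq:alarm}.

Call a node of depth $\delta$ \emph{typical} if at least $\delta/2$ of its proper ancestors have label at least $j$. A label is below $j$ with probability at most $1/144$. So a given copy has an atypical node with probability at most $3^\delta2^\delta144^{-\delta/2}=2^{-\delta}$. Whether a copy is ever queried is independent of its own labels. Thus the run touches such a copy with probability at most $2^{-\delta}\E Q$.

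Let $z$ be typical. Given $\cF$, each ancestor with label at least $j$ independently has probability at least $(k-j)/(432K)$ of having both a label below $k$ and its special child on the path to $z$. Therefore
\[
\Pr[z\text{ has level }k\mid\cF]\le\exp\Big(-\frac{(k-j)\delta}{864K}\Big)\le10^{-5(k-j)}.
\]
The number of queries in the subtree of $z$ is determined by $\cF$. So the expected total number of queries in subtrees of typical nodes of level $k$ is at most $10^{-5(k-j)}\E Q$.

Finally, condition instead on the labels and special children of all nodes of depth less than $\delta$. The subtrees of the typical nodes of level $k$ are now independent copies of $\cT_k$, and the alarm nodes in each are determined by that subtree. All other data, including alarms elsewhere, can be treated as internal randomness. Apply~\eqref{eq:robust} to these subtrees with $\rho=1/100$, and average over the conditioning. Adding the term $2^{-\delta}\E Q$ for atypical nodes gives~\eqref{eq:progress}.
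\end{proof}

\end{document}
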